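# Metric *k*-median Problem: Conditional Lower Bounds for Sampling and Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract:** When every optimal cluster of a metric *k*-median instance is large, a small uniform sample probably contains a solution of ratio close to 2. Enumeration finds such a solution in exponential time. We show that, unless NP ⊆ BPP, no polynomial-time procedure can replace the enumeration. There is a constant $\delta>0$ such that no polynomial-time algorithm achieves ratio 2.003 if it takes its centers from a uniform sample of at most $\delta n$ of the $n$ points, or if it reads at most $\delta nk$ distances. This holds even when every optimal cluster has at least $n/(200k)$ points. Under the randomized Exponential Time Hypothesis (ETH), it extends to time $2^{O(k^{1-\gamma})}n^{O(1)}$ for every $\gamma>0$. In contrast, $k^{O(1)}$ distances and time $2^{O(k\log\log k)}$ suffice on the same inputs. We also prove that the problem, with every point allowed as a center, has no deterministic $(29/20-\varepsilon)$-approximation in polynomial time unless P = NP, and none in time $f(k)n^{O(1)}$ under ETH.

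**Keywords:** *k*-median, uniform sampling, query complexity, hardness of approximation.

## 1. INTRODUCTION

An instance of the metric *k*-median problem consists of a set $P$ of $n$ points, a metric $d$ on $P$ and an integer $k$. The task is to choose $F\subseteq P$ with $|F|\le k$ minimizing $cost(F)=\sum_{x\in P}d(x,F)$. We write $OPT$ for the minimum.

The problem is NP-hard and is a basic model in clustering and facility location. Constant ratios were obtained by LP rounding [1], the primal-dual method [2] and local search [3]. The ratio later fell to $1+\sqrt3+\varepsilon$ [4] and $2+\varepsilon$ [5], and a recent preprint announces $1+2/e+\varepsilon$ [6]. The matching hardness $1+2/e$ [7] needs a separate list of allowed centers. When every point may be a center, as here, the known NP-hardness is $1+1/e\approx1.368$ [8], and the same bound holds for time $f(k)n^{O(1)}$ under Gap-ETH [10]. Anand and Lee [9] raised the polynomial-time bound to 1.416 using the Unique Games Conjecture, and gave a 1.546-approximation in time $f(k)n^{O(1)}$.

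In general, a constant ratio requires $\Omega(nk)$ distance queries [11]. Call an instance *$\alpha$-balanced* if some optimal solution has $k$ clusters with at least $\alpha n/k$ points each. Uniform sampling avoids the query bound on such instances [12, 14]; see also [13].

Wang and Zhang [15] draw $O((k/\alpha)\log k)$ points and observe that trying all $k$-subsets gives expected ratio 2, provided the sample meets every optimal cluster. They find this too slow, and prune the sample instead by the reverse greedy algorithm analyzed in [16], at the price of a larger ratio. This raises the question of whether some efficient procedure can keep the factor 2.

The same question arises in continuous clustering, where the optimum may use centers outside the data. There, centers chosen among the data points give ratio $2+\varepsilon$ in time $f(k)n^{O(1)}$, and ratios below 2 are NP-hard [17]. Polynomial-time algorithms with larger ratios are studied in [18].

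In this paper, we answer the question negatively, assuming NP ⊄ BPP. On $1/200$-balanced inputs, ratio 2.003 cannot be reached in polynomial time by any method of pruning a uniform sample of $\delta n$ points, or by any adaptive algorithm with $\delta nk$ queries (Theorem 8). Since $k^{O(1)}$ queries suffice with enough time, the obstacle is computational. Gaps of this kind between data and time were studied in learning theory in [19]. We then consider algorithms with unrestricted access to the input, and raise both lower bounds above to $29/20-\varepsilon$, assuming P ≠ NP for polynomial time and ETH for time $f(k)n^{O(1)}$ (Theorem 13).

Section 2 shows what enumeration achieves on a sample. Section 3 proves the main lower bound. Section 4 proves the bound $29/20$, and the last section states what remains open.

## 2. A (2+ε)-APPROXIMATION ALGORITHM

The points are named $1,\dots,n$, and an algorithm learns one distance per query. The following algorithm is the enumeration of [15], with costs estimated on a second sample as in [12–14]. Its ideas are known. We include a proof because the lower bound is to be compared with it.

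1) Draw a list $S$ of $s=\lceil \frac{4k}{\alpha\varepsilon}\ln(20k)\rceil$ independent uniform points.

2) Draw a list $Q$ of $\lceil(56s/\varepsilon)^2k\ln(20s)\rceil$ independent uniform points.

3) Return the choice $F$ of $k$ entries of $S$ that minimizes $\sum_{x\in Q}d(x,F)$.

***Theorem 1:*** Let $0<\varepsilon\le1$. On an $\alpha$-balanced instance, the output has cost at most $(2+\varepsilon)OPT$ with probability at least 0.85. For constant $\alpha$ and $\varepsilon$, the algorithm makes $k^{O(1)}$ queries and takes $2^{O(k\log\log k)}$ steps.

***Proof:*** There are $s|Q|$ queries and at most $(es/k)^k$ choices of $F$, which gives the stated bounds.

Let $O=\{o_1,\dots,o_k\}$ be a balanced optimum with clusters $P_i$, and put $\omega=OPT/n$. The average distance $r_i$ from $P_i$ to $o_i$ is at most $k\omega/\alpha\le s\omega$. By Markov's inequality, at least an $\varepsilon/4$ fraction of $P_i$ lies within $(1+\varepsilon/2)r_i$ of $o_i$. So with probability at least 0.95, $S$ contains such a point $f_i$ for every $i$. The set $F_0=\{f_1,\dots,f_k\}$ then has cost at most $(2+\varepsilon/2)OPT$.

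Also, $\sum_{x\in S}d(x,O)\le20s\omega$ with probability at least 0.95. Fix $S$ with both properties. Every point of $S$ is then within $22s\omega$ of $F_0$.

For a choice $F$, let $Z(x)=d(x,F)-d(x,F_0)$, and let $\mu$ be the mean of $Z$ over $P$. Suppose $\mu>\varepsilon\omega/2$. Averaging the triangle inequality over $P_i$ gives

$$d(o_i,F)\le \frac{cost(F)+OPT}{|P_i|}\le s(\mu+3.5\omega).$$

Hence $-22s\omega\le Z(x)\le s(\mu+5.5\omega)$ for all $x$. This interval has length at most $56s\mu/\varepsilon$. By Hoeffding's inequality, $\sum_{x\in Q}Z(x)\le0$ has probability at most $(20s)^{-2k}$. There are at most $s^k$ choices, so with probability at least 0.95 no such $F$ is returned. ∎

## 3. LOWER BOUND FOR SAMPLING ALGORITHMS

Call a randomized algorithm *$\delta$-restricted* if it is of one of the following two kinds:

- It makes at most $\delta nk$ queries, chosen adaptively, and may output any points.
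- It may read all distances, but its centers must belong to a uniform sample of at most $\delta n$ points.

Randomized ETH states that no bounded-error algorithm decides 3SAT formulas with $\nu$ clauses in time $2^{o(\nu)}$. In this section we fix $\eta=1/1000$, $T=3600$ and $\Delta=288/\eta^2$. An *equation* is a linear equation modulo 2 in three distinct variables. The *value* of a system is the largest fraction of its equations that one assignment satisfies.

**Lemma 2** (Håstad [20]; size bound by Moshkovitz and Raz [21])**:** A 3SAT formula with $\nu$ clauses can be transformed in polynomial time into a system of $\nu^{1+o(1)}$ equations. Its value is at least $1-\eta$ if the formula is satisfiable, and at most $1/2+\eta/2$ otherwise.

We make the system regular by a variant of Trevisan's degree reduction [22].

**Lemma 3:** In randomized polynomial time, the formula can be transformed into a system with $N=\nu^{1+o(1)}$ variables, where $T$ divides $N$ and each variable occurs in exactly $\Delta$ equations. If the formula is satisfiable, the value is at least $1-\eta$. Otherwise it is at most $1/2+\eta$ with probability $1-o(1)$.

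***Proof:*** Repeat each equation of Lemma 2 exactly $T$ times. Let $N$ be the total number of occurrences of variables, and give each variable as many copies as it has occurrences. In each of $\Delta$ independent rounds, choose for every variable an independent uniform bijection from its occurrences to its copies, and write down all equations with these substitutions. This gives $M=\Delta N/3$ equations. Giving each copy the value of its original shows that the value does not decrease.

Suppose the formula is unsatisfiable, and fix an assignment to the copies. The three copies in a new equation are independent and uniform, so the expected number of satisfied equations is at most $(1/2+\eta/2)M$.

Reveal the $\Delta N$ images of the bijections one at a time. Exchanging two images affects at most two equations, so the resulting martingale has differences at most 2. By Azuma's inequality, an excess of $\eta M/2$ has probability at most $\exp(-\eta^2\Delta N/288)=e^{-N}$. A union bound over the $2^N$ assignments finishes the proof. ∎

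We now build a *k*-median instance from this system. Let $h$ be a sufficiently large multiple of $100\Delta$.

1) For each of the $2N$ literals, create a *literal hub* and a cloud of $120h$ *literal clients*. Join each of these clients to the hub by an edge of length 19.

2) Divide the variables into $N/T$ blocks of size $T$. For each block, create a *block hub*, joined by edges of length 20 to all literal clients of its variables.

3) Write each equation as four clauses of three literals. An assignment falsifies exactly one of them if it violates the equation, and none otherwise. Create a cloud of $6h/\Delta$ *test clients* for each such clause. For each variable $x$, also create a cloud of $3h$ test clients for the clause $x\vee\bar x$. Join each test client to the hubs of its literals by edges of length 21.

4) Add isolated *dummy points*, so that hubs and dummies together number $B=hN/100$.

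5) Let $d$ be the shortest-path distance truncated at 80, and let $k=N+N/T$.

There are $240hN$ literal clients and $8hN+3hN=11hN$ test clients, so $n=251.01hN$. Write $cost_C(F)$ for the part of the cost paid by clients, with the convention $d(x,\emptyset)=80$.

The optimum can use the hubs, but a restricted algorithm will find few of them. To stay within factor 2 on the literal clients, it must spend nearly all its centers inside literal clouds. Those centers must then encode a good assignment in order to serve the test clients.

For a hub $z$, let $\Gamma(z)$ be the set of other points at distance less than 80 from $z$.

**Lemma 4:** The instance has the following properties.

(a) Two distinct clients of the same literal cloud are at distance 38. Any other two distinct clients are at distance at least 40.

(b) A test client is at distance 80 from every client with which it shares no literal.

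(c) There is an absolute constant $K\ge1$ such that each $\Gamma(z)$ contains at most $Kh$ clients, and each point lies in at most $K$ of the sets $\Gamma(z)$.

(d) The instance is $1/200$-balanced.

***Proof:*** The graph is bipartite between hubs and clients, and (a) follows from the edge lengths.

In (b), there is no path of two edges. A simple path of four edges from a test client either passes through a block hub, with length $21+19+20+20=80$, or through another test client, with length at least $21+21+21+19=82$. Longer paths exceed 80.

For (c), contract each cloud to one vertex. The degrees are then bounded in terms of $\Delta$ and $T$. A path shorter than 80 has at most four edges, and a cloud has at most $120h$ points.

For (d), take an optimal solution with $k$ centers. Since $k<2N$, some literal has no center at its hub or in its cloud, so each of its $120h$ clients pays at least 20. Suppose some cluster has fewer than $1.5h$ points, and move its center to that hub. The cloud saves at least $120h$, while the cluster loses less than $80\cdot1.5h=120h$. This contradicts optimality. Finally, $1.5h>n/(200k)$. ∎

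**Lemma 5:** If the system has value at least $1-\eta$, then $OPT\le4912\,hN$.

***Proof:*** Take a best assignment, and open all block hubs and the hubs of the true literals. Literal clients pay $120(19+20)hN=4680hN$. Test clients pay 21 each, except for at most $\eta M\cdot6h/\Delta=2\eta hN$ clients of falsified clauses, who pay at most 80. Hubs and dummies pay at most $80B=0.8hN$. The total is at most $(4680+231+118\eta+0.8)hN\le4912\,hN$. ∎

**Lemma 6:** If the system has value at most $1/2+\eta$, then every set $F$ of at most $k$ points that contains no hub has $cost_C(F)>9839.8\,hN$.

***Proof:*** Let $a$ be the number of literal clients in $F$. Call a literal *reached* if its hub is adjacent to a point of $F$. At most $a+3(k-a)$ literals are reached. Let $n_i$ be the number of variables with exactly $i$ reached literals. The number of reached literals is $N+n_2-n_0$, so

$$n_2-n_0\le2(N-a)+3N/T. \tag{1}$$

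Call a test client *missed* if none of its literals is reached. By Lemma 4(b), a missed client pays 80. The clauses $x\vee\bar x$ supply $3hn_0$ missed clients.

To count the others, define a random assignment. If a variable has one reached literal, make that literal true. If it has none, set the variable to false. If it has two, give it an independent uniform value.

At most $\Delta n_2$ equations contain a random variable, and each of these is violated with probability exactly $1/2$. Every assignment violates at least $(1/2-\eta)M$ equations. Taking expectations, at least $(1/2-\eta)M-\Delta n_2/2$ equations contain no random variable and are violated. Each of them has a falsified clause, and no literal of that clause is reached. The total number of missed clients is therefore at least

$$\frac{6h}{\Delta}\Big[\Big(\frac12-\eta\Big)M-\frac{\Delta n_2}{2}\Big]+3hn_0=h\big[(1-2\eta)N-3(n_2-n_0)\big].$$

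By (1), this is at least $h[(1-2\eta)N-6(N-a)-9N/T]$.

By Lemma 4(a), each client outside $F$ pays at least 40, except in at most $a$ literal clouds, where it pays 38. Each missed client pays a further 40. Subtracting $40k$ for the centers themselves, we obtain

$$cost_C(F)\ge40\cdot251hN-240ha+40h\big[(1-2\eta)N-6(N-a)-9N/T\big]-40k.$$

The terms in $a$ cancel, and the right side equals

$$(9840-80\eta-360/T)hN-40k=9839.82\,hN-40k.$$

Since $h\ge100\Delta$, we have $40k<0.02hN$. ∎

We now hide the hubs. The clients receive fixed names. The hubs receive uniformly random distinct names among the remaining $B$, and the dummies take the rest. Put

$$\theta=10^{-8}/K,\qquad \delta=\theta^2/(10^5K),$$

and assume $h\ge200/\theta$, so that $k\le\theta B$.

**Lemma 7:** The expected number of hubs in the output of a $\delta$-restricted algorithm is at most $14\theta N$.

***Proof:*** There are at most $3N$ hubs. A uniform sample of at most $\delta n$ points contains at most $3\delta N$ of them in expectation, which settles algorithms of the second kind.

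Now let the algorithm make at most $q=\delta nk$ queries, and put $t=\theta B$. Call a hub $z$ *heavy* if more than $t$ queries have an endpoint in $\Gamma(z)$. By Lemma 4(c), there are at most $2Kq/t$ heavy hubs.

Fix a hub $z$, the names of all other hubs and the coins of the algorithm. The name of $z$ is uniform among at least $B-3N\ge B/2$ possibilities. Consider an auxiliary run in which $z$ is reported to be at distance 80 from every other point, and all other distances are unchanged. In this run $z$ looks like a dummy, so the run does not depend on its name.

Form a list from the output of the auxiliary run, if any, and from its first $\lfloor t\rfloor$ queries that touch $\Gamma(z)$, taking their endpoints outside $\Gamma(z)$. This list has at most $t+k$ names and does not depend on the name of $z$.

Suppose that the real run outputs $z$ and that $z$ is not heavy. If the two runs coincide, then $z$ is in the auxiliary output. Otherwise they first differ at a query joining $z$ to $\Gamma(z)$, which is among the first $\lfloor t\rfloor$ queries touching $\Gamma(z)$. In both cases $z$ is on the list. So this event has probability at most $2(t+k)/B\le4\theta$.

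Since $n\le252hN$ and $k\le2N$, we have $q/B\le50400\,\delta N$. The expected number of hubs in the output is thus at most

$$12\theta N+100800\,K\delta N/\theta\le14\theta N.\qquad∎$$

***Theorem 8:*** There is an absolute constant $\delta>0$ with the following property. Fix any constant $c\ge1$. Suppose a $\delta$-restricted algorithm returns a solution of cost at most $2.003\,OPT$, with probability at least $1/1000$, on every $1/200$-balanced instance with $n\ge k^c$.

(a) If it runs in time $n^{O(1)}$, then NP ⊆ BPP.

(b) If it runs in time $2^{O(k^{1-\gamma})}n^{O(1)}$ for some $\gamma>0$, then randomized ETH is false.

***Proof:*** Given a formula, apply Lemma 3 and build the instance with random names. Choose $h$ polynomial in $N$ and large enough that $n\ge k^c$. The instance is $1/200$-balanced by Lemma 4(d). Run the algorithm, and delete the hubs from its output $F$ to obtain $F'$. Accept if $cost_C(F')\le9839.5\,hN$.

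If the formula is unsatisfiable, Lemmas 3 and 6 show that we accept with probability $o(1)$.

Suppose it is satisfiable. By Lemma 7 and Markov's inequality, $F$ contains more than $N/(160K)$ hubs with probability less than $10^{-4}$. So with probability at least $9\cdot10^{-4}$, it contains at most that many hubs and has ratio at most 2.003. By Lemma 4(c), deleting one hub raises $cost_C$ by at most $80Kh$. Lemma 5 then gives

$$cost_C(F')\le2.003\cdot4912\,hN+0.5\,hN<9839.5\,hN,$$

and we accept.

A constant number of independent repetitions decides 3SAT with bounded error. Since $k=\nu^{1+o(1)}$ and $n=\nu^{O(1)}$, the time is polynomial in case (a) and $2^{o(\nu)}$ in case (b). ∎

The theorem also covers algorithms with expected ratio at most 2.001. Markov's inequality, applied to the ratio minus 1, shows that they reach 2.003 with probability greater than $1/1000$.

**Corollary 9:** Suppose a finite metric space $X$, a data set $P\subseteq X$ and $k$ are given, and only the points of $P$ pay for their distances. Unless NP ⊆ BPP, no polynomial-time algorithm always finds $k$ centers in $P$ whose cost is within factor 2.003 of that of the best $k$ centers in $X$.

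***Proof:*** Let $X$ be the instance above and let $P$ be its clients. By Lemmas 3, 5 and 6, comparing the returned cost with $9839.5\,hN$ decides the formula. ∎

Centers in $P$ with ratio 2 always exist, so the corollary concerns only the difficulty of finding them.

Theorems 1 and 8 nearly match. For ratio 2.003 on $1/200$-balanced inputs, time $2^{O(k\log\log k)}$ allows a number of queries independent of $n$. Under randomized ETH, time $2^{O(k^{1-\gamma})}n^{O(1)}$ requires more than $\delta nk$ queries. The latter bound is tight up to logarithmic factors by known results: construct a coreset of size $O(k\log n)$ [23], query its distances to all points, and apply [5].

## 4. IMPROVED HARDNESS FOR UNRESTRICTED ALGORITHMS

We now allow an algorithm to read all distances and to choose any centers.

A *projection game* consists of a bipartite graph $(U,V,E)$ without isolated vertices, a label set $\Sigma$ for the vertices of $U$, a nonempty label set $\Sigma_v$ for each $v\in V$, and maps $\pi_{uv}:\Sigma_v\to\Sigma$ for $uv\in E$. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma_v)=\sigma_u$. The *value* is the largest fraction of edges satisfied by one labeling. In this section $\eta>0$ is an arbitrarily small constant.

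**Lemma 10:** Consider the problem of distinguishing value 1 from value at most $\eta$, for games in which all vertices of $V$ have the same constant degree, depending on $\eta$.

(a) It is NP-hard, even when all degrees are bounded by a constant.

(b) Under ETH, it cannot be solved in time $f(|V|)$ times a polynomial in the size of the game, for any computable $f$.

***Proof:*** Part (a) is the standard consequence of the PCP theorem and parallel repetition [24, 25].

For (b), we use the theorem of [26]. Under ETH, there is a constant $\varepsilon_0>0$ such that no fixed-parameter algorithm, with the number of variables as parameter, distinguishes satisfiable binary constraint systems from those in which every assignment violates an $\varepsilon_0$ fraction of the constraints.

Let $V$ be the constraints, labeled by their satisfying pairs, and let $U$ be the variables. This game has value either 1 or at most $1-\varepsilon_0/2$. By Rao's theorem [27], the value of a repeated projection game decreases exponentially at a rate independent of the label sets. A constant number of repetitions therefore suffices. ∎

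The reduction uses the partition gadget of Feige [24] with only two parts, so that each client touches only two vertices of $V$. The idea of bounding the benefit of a center placed at a client is taken from Anand and Lee [9], who apply it to hypergraphs with small edges.

1) Put $k=|V|$. Create a *label point* $(v,\sigma)$ for each $v\in V$ and $\sigma\in\Sigma_v$. Let $L\ge k$ be their number.

2) Take a polynomial-size list $X$ of functions $\Sigma\to\{0,1\}$ whose values are uniform and 4-wise independent. For example, use one output bit of the polynomials of degree at most 3 over a sufficiently large field of characteristic 2.

3) Let $D$ be the least common multiple of the degrees in $U$, and let $h=\lceil5L/\eta\rceil$. For each $u\in U$, each ordered pair $v,v'$ of its neighbors (possibly equal) and each $x\in X$, create $hD/\deg(u)$ clients of *type* $(u,v,v',x)$.

4) Join each such client by unit edges to every $(v,\sigma)$ with $x(\pi_{uv}(\sigma))=0$, and to every $(v',\sigma')$ with $x(\pi_{uv'}(\sigma'))=1$.

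5) Let $d$ be the shortest-path distance truncated at 3.

The construction takes polynomial time in case (a) of Lemma 10. In case (b), it takes polynomial time multiplied by a function of $k$.

Let $W\ge h$ be the number of clients. For a uniformly random client, $v$ is uniform on $V$. Given $u$, the vertices $v$ and $v'$ are independent and identically distributed. The function $x$ is independent of all three.

**Lemma 11:** If the game has value 1, then $OPT\le(1+\eta)W$ and the instance is $(1-\eta)$-balanced.

***Proof:*** Open the label points of a satisfying labeling. A client is adjacent to the center of $v$ if $x(\sigma_u)=0$, and to the center of $v'$ otherwise. Thus $OPT\le W+3L\le(1+\eta)W$.

A solution in which some type has no adjacent center costs at least $W+h-2k>W+3L$. So in an optimal solution every type has an adjacent center. The types with $v=v'$ force at least one label point for each $v$, and hence exactly one.

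These labels have a common projection $\sigma_u$ at each $u$. Otherwise, some $x$ takes the values 1 and 0 on two different projections, and the corresponding type has no adjacent center.

Assign each client to the center of $v$ or $v'$ according to $x(\sigma_u)$. This bit is unbiased, so each center receives exactly $W/k$ clients. Finally, $n=W+L\le(1+\eta)W$. ∎

**Lemma 12:** If the game has value at most $\eta$, then $OPT\ge(29/20-9\eta)W$.

***Proof:*** Fix a solution $F$. Let $T_v$ be the set of labels opened at $v$, and put $t_v=|T_v|$. Put $m_v=1$ if $v$ appears in the type of some client in $F$, and $m_v=0$ otherwise. A type contains at most two vertices of $V$, so

$$\frac1k\sum_{v}\Big(t_v+\frac{m_v}{2}\Big)\le1. \tag{2}$$

Define $a_v=2^{-t_v}$ if $t_v\le2$ and $a_v=0$ otherwise. Define $b_v=(1-m_v)a_v$. Let $\bar a$ and $\bar b$ be their averages over $V$.

Call $(u,v,v')$ *exceptional* if $t_v,t_{v'}\le2$ and $\pi_{uv}(T_v)\cap\pi_{uv'}(T_{v'})\ne\emptyset$. We claim that a random client has an exceptional triple with probability at most $4\eta$. Label each $v$ by a uniform element of $T_v$, or arbitrarily if $T_v$ is empty. Label each $u$ by projecting the label of a uniform neighbor. The expected fraction of satisfied edges is the probability that the projections from $v$ and $v'$ agree. On an exceptional triple they agree with probability at least $1/4$, which proves the claim.

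Call a client *missed* if it has no adjacent center. Consider a nonexceptional triple with $t_v,t_{v'}\le2$. Its client is missed when $x=1$ on $\pi_{uv}(T_v)$ and $x=0$ on the disjoint set $\pi_{uv'}(T_{v'})$. By 4-wise independence, this has probability at least $a_va_{v'}$. The same bound is trivial if $t_v>2$ or $t_{v'}>2$.

A client outside $F$ pays at least 1, and at least 2 if it is missed. If it is missed and $m_v=m_{v'}=0$, it pays 3, because the graph is bipartite and it has no common neighbor with a client in $F$. Therefore

$$\frac{cost(F)+3k}{W}\ge1+E[a_va_{v'}]+E[b_vb_{v'}]-8\eta\ge1+\bar a^2+\bar b^2-8\eta.$$

The last step uses $E[a_va_{v'}]=E_u\big[(E[a_v\mid u])^2\big]\ge\bar a^2$, and likewise for $b$.

For every $v$ we have

$$1.2a_v+0.6b_v+0.6\Big(t_v+\frac{m_v}{2}\Big)\ge1.5,$$

since the left side takes the following values.

| | $t_v=0$ | $t_v=1$ | $t_v=2$ | $t_v\ge3$ |
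|---|---|---|---|---|
| $m_v=0$ | 1.8 | 1.5 | 1.65 | ≥ 1.8 |
| $m_v=1$ | 1.5 | 1.5 | 1.8 | ≥ 2.1 |

Averaging and applying (2) gives $1.2\bar a+0.6\bar b\ge0.9$. Hence

$$\bar a^2+\bar b^2\ge(1.2\bar a-0.36)+(0.6\bar b-0.09)\ge0.45.$$

Since $3k\le\eta W$, the lemma follows. ∎

***Theorem 13:*** Fix $\varepsilon>0$ and $0<\alpha<1$. Consider metric *k*-median on $\alpha$-balanced instances, with every point allowed as a center. No deterministic algorithm achieves ratio $29/20-\varepsilon$ in polynomial time unless P = NP. Under ETH, none achieves it in time $f(k)n^{O(1)}$ for any computable $f$.

***Proof:*** Choose $\eta\le1-\alpha$ so small that $(29/20-\varepsilon)(1+\eta)<29/20-9\eta$. Run the algorithm on the instance above for its allotted time. If the game has value 1, then by Lemma 11 it returns a solution of cost less than $(29/20-9\eta)W$. If the value is at most $\eta$, no such solution exists by Lemma 12. This contradicts Lemma 10. ∎

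Compared with the bound 1.416 of [9], Theorem 13 gives a larger constant, does not use Unique Games, and also applies to fixed-parameter algorithms. Together with the algorithm of [9], it places the best ratio for time $f(k)n^{O(1)}$ between 1.45 and 1.546, assuming ETH.

## CONCLUSION

On balanced inputs, a sample whose size is independent of $n$ contains enough information to reach ratio $2+\varepsilon$. We showed that, for $\varepsilon\le0.003$ and $\alpha\le1/200$, this information cannot be used in polynomial time unless NP ⊆ BPP. Under randomized ETH, an algorithm must either spend time nearly exponential in $k$ or make $\Omega(nk)$ queries, as it must without any balance assumption. Under ETH, even full access to the input and time $f(k)n^{O(1)}$ do not give a deterministic ratio below $29/20$.

These results have limits. The constant 2.003 separates polynomial time from enumeration, but we have not determined the best polynomial-time ratio for sampling algorithms, and Theorem 8 does not treat $\alpha$ close to 1. Corollary 9 does not cover algorithms that place centers outside the data, as is possible in a normed space. Finally, we do not know whether $29/20$ is the exact threshold for time $f(k)n^{O(1)}$.
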